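# INVEX PROBLEMS WITH NO MULTIPLIER AT ANY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

Luc and Malivert stated a multiplier rule for vector optimisation under an equality constraint with surjective Fréchet derivative. We study this rule when the derivative is not assumed continuous. For every infinite dimensional Banach space $Y$ we construct two linear objectives and an everywhere differentiable map $P:Y\times\mathbb R^4\to Y$ with everywhere surjective derivative. For *every* $b\in Y$, the problem constrained by $P(x)=b$ is invex and has a properly efficient solution, but has no multiplier. On $\ell_2$ such a map can be found within Lipschitz distance $1+\varepsilon$ of a coisometry, and $\varepsilon=0$ is impossible. Two objectives are necessary: with one objective, a separable domain and an everywhere surjective derivative, the rule holds for a residual set of right-hand sides.

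### 1. INTRODUCTION

Let $P$ be a map from a Banach space $X$ to a Banach space $Y$, with $P(x_0)=b$. If $P$ is continuously differentiable and $P'(x_0)$ is surjective, the theorem of Lyusternik [12] gives

$$T(P^{-1}(b),x_0)=\ker P'(x_0),\tag{1.1}$$

where $T$ denotes the contingent cone.

Luc and Malivert [11, Theorems 5.7 and 5.8] used (1.1) to obtain necessary conditions for set-valued vector problems, and from them multipliers for the Wolfe duals of invex problems. Their stated hypothesis on $P$ is only that its Fréchet derivative exists and is surjective. The appeal to (1.1) is justified when $P$ is strictly differentiable [7], and we ask how much remains true otherwise.

For finite dimensional $Y$, Halkin [8] showed that it is enough to add continuity of $P$, which cannot be omitted [5]. In infinite dimension, Ekeland [4] replaced continuity of the derivative by a local bound on its right inverses, and Blot [2] relaxed surjectivity for smooth data. Saint Raymond [15] showed that local inversion of everywhere differentiable maps breaks down in infinite dimension.

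It is not hard to violate (1.1) at one point. Let $\Psi$ be Bessaga's diffeomorphism [1] of $\ell_2$ onto $\ell_2\setminus\{0\}$, equal to the identity outside a ball, and put $P(y,t)=t^2\Psi(y/t^2)$, $P(y,0)=y$. This map fails (1.1) only for $b=0$. Perturbing the right-hand side is a standard remedy for degenerate constraints [16], so one might expect the multiplier rule always to hold for most $b$.

We show that this expectation is correct for one objective and false for two, when the derivative exists and is surjective everywhere. To our knowledge neither fact was known. Section 2 formulates the rule and records two classical cases in which it holds. Section 3 constructs two smooth maps which stay at bounded distance from the identity and whose ranges are at positive distance from each other. In Section 4 these maps are combined at all scales, so that (1.1) fails on every level set and the rule fails for every $b$ with two fixed linear objectives. This works in every infinite dimensional $Y$, and in Hilbert space it reaches the optimal Lipschitz constant. Section 5 proves the generic rule for one objective and arbitrary set-valued data; separability of $X$ is needed there only for local minimisers. Section 6 gives the consequence for the duality of invex problems.

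### 2. THE MULTIPLIER RULE

In this section we fix the terminology. The spaces $X$ and $Y$ are real Banach spaces, and $B(x,\rho)$ is an open ball. The real topological vector spaces $E$ and $E_1$ are ordered by convex cones $C$ and $K$ with nonempty interiors, whose dual cones are $C'$ and $K'$.

**DEFINITION 2.1.** A map between Banach spaces is a *submersion* if at every point it is Fréchet differentiable with surjective derivative. The derivative need not be continuous.

Given set-valued maps $F$ from $X$ to $E$ and $G$ from $X$ to $E_1$, a map $P:X\to Y$ and $b\in Y$, consider

$$\min F(x),\qquad G(x)\cap-K\ne\emptyset,\qquad P(x)=b.\tag{CP$_b$}$$

A triple $(x_0,f_0,g_0)$ is *feasible* if $f_0\in F(x_0)$, $g_0\in G(x_0)\cap-K$ and $P(x_0)=b$. It is a *weak minimiser on* an open set $U\ni x_0$ if no feasible triple $(x,f,g)$ with $x\in U$ has $f\in f_0-\operatorname{int}C$. It is *global* if $U=X$, and *local* if some such $U$ exists.

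For a set-valued map $H$ and $h_0\in H(x_0)$, the Dini lower derivative [14] is defined as follows. One has $v\in D_{\rm low}H(x_0,h_0)(u)$ if for every neighbourhood $V$ of $v$ there is $\delta>0$ such that $H(x_0+su')$ meets $h_0+sV$ whenever $0<s<\delta$ and $u'\in B(u,\delta)$.

The conclusion of [11, Theorem 5.7] at a feasible triple is the following rule.

**(R)** *For every $u\in\ker P'(x_0)$ and every $(v,w)\in D_{\rm low}(F,G)(x_0,f_0,g_0)(u)$, some nonzero $(\xi,\zeta)\in C'\times K'$ satisfies $\xi(v)+\zeta(w+g_0)\ge0$.*

**LEMMA 2.2.** *If* (R) *fails, there are $u\in\ker P'(x_0)$, $v\in-\operatorname{int}C$ and $\delta\in(0,1)$ such that every point $x=x_0+su'$ with $0<s<\delta$, $u'\in B(u,\delta)$ satisfies*
$$G(x)\cap-K\neq\emptyset,\qquad F(x)\cap(f_0+sv-\operatorname{int}C)\ne\emptyset .$$

**PROOF:** By the separation theorem, a triple $(u,v_1,w)$ violating (R) has $v_1\in-\operatorname{int}C$ and $w+g_0\in-\operatorname{int}K$. Put $v=v_1/2$ and apply the definition of $D_{\rm low}$ to the neighbourhood $(v-\operatorname{int}C)\times(-g_0-\operatorname{int}K)$ of $(v_1,w)$. It remains to note that $(1-s)g_0-\operatorname{int}K\subset-K$. □

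Thus (1.1) implies (R) at a local weak minimiser, which is the argument of [11]. The next proposition is included to show that our examples are sharp. Case (a) is Halkin's [8], and case (b) is a standard variant of his argument.

**PROPOSITION 2.3.** *Let $P$ be a submersion. Then* (1.1) *holds at every point in each of the following cases:*

(a) *$Y$ is finite dimensional;*

(b) *$X$ and $Y$ are Hilbert spaces, and $P-\Lambda$ is $1$-Lipschitz for some bounded linear $\Lambda$ with $\Lambda\Lambda^*=I$.*

**PROOF:** Write $A=P'(x_0)$ and $b=P(x_0)$. There are a bounded linear $J:Y\to X$ and $c>0$ with $\langle AJy,y\rangle\ge c\|y\|^2$. In case (a), give $Y$ a Euclidean norm and take a right inverse of $A$. In case (b), take $J=\Lambda^*$. Indeed, $\|A^*y-\Lambda^*y\|\le\|y\|=\|\Lambda^*y\|$ gives $2\langle A\Lambda^*y,y\rangle\ge\|A^*y\|^2$, and $A^*$ is bounded below.

Fix $u\in\ker A$ and $\varepsilon>0$, and put $f(y)=P(x_0+su+Jy)-b$. For small $s>0$ we have $\langle f(y),y\rangle>0$ whenever $\|y\|=\varepsilon s$. Let $\pi$ be the nearest point projection onto the closed ball of radius $\varepsilon s$ about $0$.

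The map $y\mapsto\pi(y-f(y))$ has a fixed point in this ball. In case (a) this is Brouwer's theorem. In case (b) the map is nonexpansive, and a nonexpansive self-map of a closed Hilbert ball has a fixed point [3]. A fixed point on the sphere would satisfy $\langle f(y),y\rangle\le0$. So the fixed point is interior, and $f(y)=0$.

Hence $\operatorname{dist}(x_0+su,P^{-1}(b))=o(s)$, so $u$ belongs to the contingent cone. The opposite inclusion follows from differentiability. □

### 3. SEPARATING PAIRS

We now build the maps on which the examples rest. Fix an even $C^\infty$ function $\gamma:\mathbb R\to[0,1]$ with $\gamma(s)=0$ for $|s|\le1/2$ and $\gamma(s)=1$ for $|s|\ge1$.

**DEFINITION 3.1.** Let $W$ be a Banach space. Two $C^\infty$ maps $m_0,m_1:Y\times W\to Y$ form a *separating pair* on $Y$ if

(a) their ranges are bounded;

(b) $(y,q)\mapsto y+a\,m_i(y,q)$ is a submersion for every $a\in[0,1]$ and $i=0,1$;

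(c) the sets $S_i=\{y+m_i(y,q):y\in Y,\ q\in W\}$ satisfy $\operatorname{dist}(S_0,S_1\cup\{0\})>0$.

No such pair exists in finite dimension, where Brouwer's theorem gives $S_0=S_1=Y$. In infinite dimension we use the Josefson–Nissenzweig theorem [9, 13]: the dual of every infinite dimensional Banach space contains a sequence of norm one functionals converging pointwise to zero. We need it in the following standard form.

**LEMMA 3.2.** *If $Y$ is infinite dimensional, there are biorthogonal sequences $(e_n)_{n\ge1}$ in $Y$ and $(\varphi_n)_{n\ge1}$ in its dual such that $\|e_n\|\le3$, $\|\varphi_n\|\le2$ and $\varphi_n(y)\to0$ for every $y\in Y$.*

**PROOF:** Let $(\psi_k)$ be a Josefson–Nissenzweig sequence. Suppose the terms with $n<N$ have been chosen, and put $\Pi=\sum_{n<N}\varphi_n(\cdot)e_n$. The norm of $\psi_k$ on $\ker\Pi$ is its distance from $\operatorname{span}\{\varphi_n:n<N\}$.

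This distance exceeds $1/3$ for all large $k$. Otherwise a subsequence of nearest points would converge to a functional of norm at least $2/3$, while $\psi_k\to0$ pointwise would force that norm to be at most $1/3$.

Also $\|\psi_k\circ\Pi\|\to0$. We can therefore choose $k\ge N$ with $\|\psi_k\circ\Pi\|\le1/N$, and $e_N\in\ker\Pi$ with $\|e_N\|\le3$ and $\psi_k(e_N)=1$. Put $\varphi_N=\psi_k-\psi_k\circ\Pi$. □

Take a $C^\infty$ function $\theta:\mathbb R\to[0,1]$, supported in $(0,3)$ and equal to $1$ on $[1,2]$, and define
$$p(s)=\sum_{n\ge1}\theta(n-s)e_n,\qquad \omega(y)=\sum_{n\ge1}n\,\gamma(\varphi_n(y)).$$
Both sums are locally finite, the second because $(\varphi_n)$ is bounded and pointwise null. So $p$ and $\omega$ are $C^\infty$. Moreover $\|p(s)\|\le9$, $\omega\ge0$, and

$$|\varphi_n(y)|<1\quad\text{whenever } n>\omega(y).\tag{3.1}$$

The device of translating $y$ along a bounded path without limit, by an amount depending on $y$, comes from [1].

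**PROPOSITION 3.3.** *Every infinite dimensional Banach space has a separating pair with $W=\mathbb R$, namely*
$$m_i(y,q)=3(-1)^i\,p(\omega(y)+e^q).$$

**PROOF:** Property (a) is clear. The derivative of $y+a\,m_i(y,q)$ sends $(h,-e^{-q}\omega'(y)h)$ to $h$, which gives (b).

Let $z=y+3p(s)\in S_0$ and $z'=y'-3p(s')\in S_1$, where $s>\omega(y)$ and $s'>\omega(y')$. Choose $n$ with $n-\max(s,s')\in[1,2]$. By (3.1),
$$\varphi_n(z-z')=\varphi_n(y-y')+3\theta(n-s)+3\theta(n-s')>1.$$
Thus $\|z-z'\|>1/2$. Choosing instead $n-s\in[1,2]$ gives $\varphi_n(z)>2$, so $\|z\|>1$. This proves (c). □

In Hilbert space the derivative of the pair can be controlled. The use of a shift in the next proof goes back to Kakutani [10].

**PROPOSITION 3.4.** *For every $\eta>0$, the space $\ell_2$ has a separating pair with $W=\ell_2$ and $\|m_i'(y,q)\|\le1+7\eta$ at every point.*

**PROOF:** For $y=(y_n)_{n\ge1}$ put $R_n=R_n(y)=\sum_{k\ge n}y_k^2$. Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$, vanishes beyond some number $L$, and satisfies $|s\chi'(s)|\le\eta$. For $s\ge1$ one may take $\chi(s)=1-\gamma(c\log s)$ with $c$ small. Define $\kappa(y)=(\kappa_n)_{n\ge1}$ and $V(y)=(V_n)_{n\ge0}$ by
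$$\kappa_n=\chi(R_n)y_n,\qquad V_0=\frac1{\sqrt{1+R_1}},\qquad V_n=\frac{y_n}{\sqrt{(1+R_n)(1+R_{n+1})}} .$$

These maps are $C^\infty$. Indeed, $y\mapsto(R_n)$ is a continuous quadratic map into $\ell_\infty$, smooth functions applied coordinatewise act smoothly on $\ell_\infty$, and multiplication $\ell_\infty\times\ell_2\to\ell_2$ is bounded. We have $\|\kappa(y)\|^2\le L$. Since $V_n^2=(1+R_{n+1})^{-1}-(1+R_n)^{-1}$ for $n\ge1$,

$$\sum_{k\ge n}V_k^2=\frac{R_n}{1+R_n}\quad(n\ge1),\qquad\|V(y)\|=1.\tag{3.2}$$

Let $U_i$ be the linear isometry sending the coordinate of index $n\ge0$ to the coordinate of index $2n+1+i$. Let $Q(q)=q/\sqrt{1+\|q\|^2}$, whose derivative is invertible and has norm at most $1$. Put
$$m_i(y,q)=-\kappa(y)+\eta\,U_iV(y)+\tfrac{\eta}{4}Q(q).$$
Property (a) holds. So does (b), by differentiating in $q$ when $a>0$ and in $y$ when $a=0$.

For (c), take $y,y'$ and let $N\ge1$ be the least index with $R_N(y)\le1$ and $R_N(y')\le1$. The coordinates of index at least $N$ of $y-\kappa(y)$ and $y'-\kappa(y')$ vanish. By (3.2), at least one of $y,y'$ satisfies $\sum_{k\ge N-1}V_k^2\ge1/2$. The maps $U_0$ and $U_1$ use disjoint sets of coordinates and send indices $k\ge N-1$ to indices at least $N$. Looking at those indices only, we get
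$$\|y+m_0(y,q)-y'-m_1(y',q')\|\ge\eta/\sqrt2-\eta/2 .$$
The same argument for $y$ alone gives $\|y+m_0(y,q)\|\ge\eta/\sqrt2-\eta/4$. This proves (c).

To estimate the derivatives in a direction $h$, put $A_n=R_n^{-1}\sum_{k\ge n}y_kh_k$, with $A_n=0$ if $R_n=0$. The derivative of $R_n$ in this direction is $2R_nA_n$. We use Hardy's inequality in the form

$$\sum_n y_n^2A_n^2\le4\|h\|^2.\tag{3.3}$$

To verify it, note that $y_n^2=R_n-R_{n+1}$ and $y_nh_n=R_nA_n-R_{n+1}A_{n+1}$. Hence
$$y_n^2A_n^2-2y_nh_nA_n\le R_{n+1}A_{n+1}^2-R_nA_n^2 .$$
Since $R_nA_n^2\le\sum_{k\ge n}h_k^2\to0$, summation and the Cauchy–Schwarz inequality give (3.3).

Now $(\kappa'(y)h)_n=\chi(R_n)h_n+2R_n\chi'(R_n)y_nA_n$, so (3.3) gives $\|\kappa'(y)\|\le1+4\eta$. Next, $|R_nA_n|\le\frac12(1+R_n)\|h\|$ gives $|(V'(y)h)_n|\le|h_n|+|V_n|\,\|h\|$, where $h_0=0$. Hence $\|V'(y)\|\le2$, and the bound on $m_i'$ follows. □

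### 4. OPTIMALITY CONDITIONS WITH TWO OBJECTIVES

This section contains the main construction. At each scale, a point $b$ is far from one of the two rescaled sets $S_0,S_1$, and this assigns a binary digit to $b$. A real variable $r$ selects which member of the pair acts at each scale. When $r$ encodes the digits of $b$, the value $b$ is avoided at all scales.

**THEOREM 4.1.** *Let $Y$ be an infinite dimensional Banach space and $X=Y\times\mathbb R^4$. There are continuous linear functionals $t,r$ on $X$ and a map $P:X\to Y$ with the following properties.*

(i) *The map $(t,r,P):X\to\mathbb R^2\times Y$ is a submersion, and it is $C^\infty$ outside $\ker t$.*

(ii) *For every $b\in Y$ there is $x_b\in P^{-1}(b)$ such that every $x\in P^{-1}(b)$ satisfies*

$$|t(x)|\le\min\Big\{\tfrac12|r(x-x_b)|,\ \tfrac14|r(x-x_b)|^2\Big\}.\tag{4.1}$$

*In particular $t(x_b)=0$, and* (1.1) *fails at $x_b$ for every $b$.*

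*If $Y=\ell_2$ and $\varepsilon>0$, one can instead take $X=\ell_2$ and require in addition that $P-\Lambda$ be $(1+\varepsilon)$-Lipschitz for a bounded linear $\Lambda$ with $\Lambda\Lambda^*=I$.*

**PROOF:** Take two separating pairs $(m_0^0,m_1^0)$ and $(m_0^1,m_1^1)$ on $Y$ with the same space $W$, and denote their sets by $S_i^0$ and $S_i^1$. For the first assertion, both are the pair of Proposition 3.3. Let
$$X=Y\times W\times W\times\mathbb R\times\mathbb R,\qquad x=(y,q^0,q^1,t,r),\qquad\Lambda x=y.$$
Upper indices are read modulo $2$. Choose $M,\sigma>0$ with $\|m_i^k\|\le M$ and $\operatorname{dist}(S_0^k,S_1^k\cup\{0\})>2\sigma$. Fix an even integer $N\ge8$ with $N>M/\sigma$, and a number $c\in(0,1]$. For $j\in\mathbb Z$ put
$$\delta_j=N^{-j},\qquad\tau_j=\min(\delta_j,\delta_j^2),\qquad\varepsilon_j=c\min(\tau_j,\tau_j^2).$$
Then $N\le\tau_j/\tau_{j+1}\le N^2$ and $\varepsilon_{j+1}\le\varepsilon_j/N$.

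*Definition of $P$.* The function
$$\alpha_j(t)=\gamma(t/\tau_{j+1})\big(1-\gamma(t/(2\tau_j))\big)$$
equals $1$ for $\tau_{j+1}\le|t|\le\tau_j$ and is supported in $\tau_{j+1}/2\le|t|\le2\tau_j$. These supports form a locally finite family in $\mathbb R\setminus\{0\}$. Two of them are disjoint if their indices differ by at least $2$.

Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$ and of period $20$, equal to $1$ on $[-4,4]$ and to $0$ on $[5,15]$. Put
$$a_{j,i}(t,r)=\alpha_j(t)\,\beta(r/\delta_j-10i),\qquad i=0,1.$$
At any point at most one of $a_{j,0},a_{j,1}$ is nonzero. Regarding $q^0,q^1,t,r$ as parameters, define $\Phi_j:Y\to Y$ by
$$\Phi_j(y)=y+\varepsilon_j\sum_{i=0}^1a_{j,i}(t,r)\,m_i^j(y/\varepsilon_j,\,q^j/\varepsilon_j).$$
Let $P(x)$ be the result of applying all the $\Phi_j$ to $y$, in order of increasing $j$. For $t=0$ this gives $P(x)=y$. Near a point with $t\ne0$ it gives $P(x)=\Phi_{k+1}(\Phi_k(y))$ for a fixed $k$, all other factors being the identity.

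*Proof of* (i). The local formula shows that $P$ is $C^\infty$ where $t\neq0$. For fixed $(t,r)$, each $\Phi_j$ is a submersion in $(y,q^j)$ by Definition 3.1(b). Since $q^k$ and $q^{k+1}$ are different variables, $P$ is a submersion in $(y,q^0,q^1)$. Therefore $(t,r,P)$ has surjective derivative where $t\ne0$.

If $\alpha_j(t)\ne0$, then $\tau_j\le2N^2|t|$. This happens for at most two $j$, so
$$\|P(x)-\Lambda x\|\le8MN^4t^2 .$$
Thus $P$ is Fréchet differentiable at every point of $\ker t$, with derivative $\Lambda$, and $(t,r,\Lambda)$ is surjective.

*Proof of* (ii). Fix $b$. Put $d_j=0$ if $\operatorname{dist}(b/\varepsilon_j,S_0^j)\ge\sigma$, and $d_j=1$ otherwise. In both cases

$$\operatorname{dist}\big(b,\varepsilon_jS^j_{d_j}\big)\ge\sigma\varepsilon_j.\tag{4.2}$$

As $j\to-\infty$ we have $b/\varepsilon_j\to0$, so $d_j=0$ for all sufficiently negative $j$. We may therefore define
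$$r_b=10\sum_{j\in\mathbb Z}d_j\delta_j,\qquad x_b=(b,0,0,0,r_b).$$
Then $P(x_b)=b$.

Let $P(x)=b$. Inequality (4.1) is trivial if $t=0$. Otherwise choose $j$ with $\tau_{j+1}\le|t|\le\tau_j$, and suppose that $|r-r_b|\le2\delta_j$. We have
$$r_b/\delta_j-10d_j=10\sum_{l<j}d_lN^{j-l}+10\sum_{l>j}d_lN^{j-l}.$$
The first term on the right is a multiple of $20$, because $N$ is even. The second lies in $[0,2]$. So $r/\delta_j-10d_j$ lies in $[-2,4]$ modulo $20$, and $a_{j,d_j}(t,r)=1$.

It follows that $\Phi_j$ takes its values in $\varepsilon_jS_{d_j}^j$. Among the later factors only $\Phi_{j+1}$ can differ from the identity, and it moves points by at most $M\varepsilon_{j+1}<\sigma\varepsilon_j$. By (4.2), $P(x)\ne b$, a contradiction. Hence $\delta_j<|r-r_b|/2$, and (4.1) follows from $|t|\le\min(\delta_j,\delta_j^2)$.

By (4.1), the contingent cone to $P^{-1}(b)$ at $x_b$ lies in $\ker t$. By (i), $\ker P'(x_b)$ does not. So (1.1) fails.

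*The Hilbert case.* Write $Y=\ell_2\oplus\ell_2$ and take $W=\ell_2$. For $k=0,1$, let $(m_0^k,m_1^k)$ be the pair of Proposition 3.4, depending only on the $k$th summand and taking its values there. This is a separating pair on $Y$. With its Hilbert norm, $X$ is isometric to $\ell_2$, and $\Lambda\Lambda^*=I$. Consecutive factors act on different summands, so
$$P(x)-\Lambda x=\sum_{j,i}\varepsilon_j\,a_{j,i}(t,r)\,m_i^j(y/\varepsilon_j,\,q^j/\varepsilon_j).$$

At most one term with even $j$ and one with odd $j$ are nonzero. The derivative in $(y,q^0,q^1)$ is thus block diagonal, of norm at most $1+7\eta$. For $t\neq0$, the derivative in $(t,r)$ has at most four nonzero terms, each of norm at most $M\varepsilon_j\|\nabla a_{j,i}\|$. Since $\varepsilon_j\le c\min(\delta_j,N^2\tau_{j+1})$, their sum is at most $cM_1$, where $M_1$ does not depend on $c$ or $x$.

Choose first $\eta$ and then $c$ so that $7\eta+cM_1\le\varepsilon$. Then $\|P'(x)-\Lambda\|\le1+\varepsilon$ for every $x$, and the mean value inequality completes the proof. □

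By Proposition 2.3, neither a finite dimensional $Y$ nor $\varepsilon=0$ is possible in this theorem.

For two real objectives, a feasible point is *properly efficient* [6] if there is a constant $L$ such that, on passing to any other feasible point, a decrease of one objective is at most $L$ times the increase of the other. Such a point is a global weak minimiser.

**THEOREM 4.2.** *Let $X,P,t,r$ be as in either version of Theorem 4.1. Take $C=\mathbb R_+^2$, $K=\mathbb R_+$ and*
$$F=(t+r,\ t-r),\qquad G\equiv-1.$$
*For every $b\in Y$, the point $x_b$ is a properly efficient solution of* (CP$_b$), *and* (R) *fails at every feasible triple. Moreover, at every $x\in X$, the only continuous linear functionals $\xi$ on $\mathbb R^2$ and $\nu$ on $Y$ with $\xi\circ F+\nu\circ P'(x)=0$ are $\xi=0$ and $\nu=0$.*

**PROOF:** Let $P(x)=b$ and $\rho=r(x-x_b)$. Then
$$F(x)-F(x_b)=(t(x)+\rho,\ t(x)-\rho),\qquad |t(x)|\le|\rho|/2 .$$
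One component is at least $|\rho|/2$ and the other is at least $-3|\rho|/2$. So $x_b$ is properly efficient with $L=3$.

By Theorem 4.1(i), $(F,P'(x))$ is surjective at every $x$, which gives the last assertion. It also gives $u\in\ker P'(x)$ with $F(u)=(-1,-1)$. The Dini lower derivative of $(F,G)$ in this direction consists of $v=(-1,-1)$, $w=0$. Since $g_0=-1$, we have $\xi(v)+\zeta(w+g_0)<0$ for every nonzero $(\xi,\zeta)\in C'\times K'$. □

All derivatives in this example are linear, so the convexity hypotheses of [11, Theorem 5.8] hold. Its conclusion would give $\zeta=0$ and a nonzero pair $(\xi,\nu)$ as above. Thus Theorems 5.7 and 5.8 of [11], read without continuity of the derivative, both fail here for every $b$.

**REMARK 4.3.** The rule fails for every $b$ in any ordered space $E$ for which $C'$ contains two linearly independent functionals $\xi_1,\xi_2$. Take $e\in\operatorname{int}C$, normalise so that $\xi_1(e)=\xi_2(e)=1$, and choose $d$ with $\xi_1(d)=1$, $\xi_2(d)=-1$. For $F(x)=t(x)e+r(x)d$, the point $x_b$ is a weak minimiser because $(\xi_1,\xi_2)\circ F=(t+r,t-r)$. On the other hand, $F(u)=-e$ for some $u\in\ker P'(x_b)$.

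### 5. OPTIMALITY CONDITIONS WITH ONE OBJECTIVE

We show here that no such example exists with a single objective. Recall that a set is *residual* if its complement is meagre; in a Banach space it is then dense. The first lemma combines Baire's theorem with the iteration of [7].

**LEMMA 5.1.** *A submersion $P:X\to Y$ maps every nonempty open set $O$ onto a set with nonempty interior.*

**PROOF:** For positive integers $k,l$, let $O_{k,l}$ consist of the $x\in O$ such that

- every $y\in Y$ equals $P'(x)h$ for some $h$ with $\|h\|\le k\|y\|$;
- $\|P(x+h)-P(x)-P'(x)h\|\le\|h\|/(4k)$ whenever $\|h\|\le1/l$.

These sets cover $O$. By Baire's theorem, one of them is dense in a ball $B(x_0,\rho)\subset O$, and we may assume that $x_0\in O_{k,l}$ and $\rho\le1/l$.

Put $\lambda=\rho/(8k)$ and let $\|b-P(x_0)\|<\lambda$. We construct points $x_j\in O_{k,l}$ with
$$\|P(x_j)-b\|<2^{-j}\lambda,\qquad\|x_{j+1}-x_j\|<2^{1-j}k\lambda .$$
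Given $x_j$, choose $h$ with $P'(x_j)h=b-P(x_j)$ and $\|h\|<2^{-j}k\lambda$. Then $x_j+h\in B(x_0,\rho/2)$ and $\|P(x_j+h)-b\|<2^{-j-2}\lambda$. By continuity of $P$, any point of $O_{k,l}$ close enough to $x_j+h$ serves as $x_{j+1}$.

The sequence converges to a point $x\in B(x_0,\rho)$ with $P(x)=b$. Hence $P(O)\supset B(P(x_0),\lambda)$. □

**THEOREM 5.2.** *Let $P:X\to Y$ be a submersion, let $E=\mathbb R$ and $C=\mathbb R_+$, and let $K$ have nonempty interior. Let $F$ and $G$ be arbitrary set-valued maps. Then, for all $b$ in a residual subset of $Y$, the rule* (R) *holds at every global minimiser of* (CP$_b$). *If $X$ is separable, the same is true for local minimisers.*

**PROOF:** Fix an open set $U\subset X$. It suffices to prove that the set of $b$ for which (R) fails at some minimiser on $U$ is meagre. We then take $U=X$, or let $U$ run through a countable base.

For $a\in\mathbb R$, put
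$$Z(a)=\{x\in U:\ G(x)\cap-K\ne\emptyset,\ F(x)\cap(-\infty,a)\neq\emptyset\}.$$
These sets increase with $a$. For positive integers $k,l$, let $A_{k,l}$ be the set of pairs $(b,a)\in Y\times[-l,l]$ with the following two properties:

(A) $b\notin P(Z(a))$;

(B) whenever $0<s\le1/l$ and $\|b^*-b\|<s/k$, the set $Z(a-s/k)\cap P^{-1}(B(b^*,s/k))$ has nonempty interior.

Suppose that (R) fails at a minimiser $(x_0,f_0,g_0)$ of (CP$_b$) on $U$. We claim that $(b,f_0)$ lies in some $A_{k,l}$. Property (A) is minimality. Take $u,v,\delta$ from Lemma 2.2. By the open mapping theorem we can choose $k$ with $v\le-1/k$ and $P'(x_0)(B(0,\delta))\supset B(0,1/k)$. Next choose $l>\max(1/\delta,|f_0|)$ so that, for $0<s\le1/l$ and $u'\in B(u,\delta)$,
$$x_0+su'\in U,\qquad\|P(x_0+su')-b-sP'(x_0)u'\|<s/k .$$

For such $s$, the open set $x_0+sB(u,\delta)$ is contained in $Z(f_0-s/k)$. If $\|b^*-b\|<s/k$, some $u'\in B(u,\delta)$ satisfies $sP'(x_0)u'=b^*-b$, because $P'(x_0)u=0$. So this open set meets the open set $P^{-1}(B(b^*,s/k))$. This proves (B) and the claim.

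It remains to show that the projection of $A_{k,l}$ on $Y$ is nowhere dense. Otherwise it is dense in a ball $B^*=B(b^*,s/k)$ with $0<s\le1/l$. The number
$$\mu=\inf\{a:(b,a)\in A_{k,l},\ b\in B^*\}$$
is finite. Choose $(b,a)\in A_{k,l}$ with $b\in B^*$ and $a<\mu+s/k$. By (B), there is a nonempty open set $O\subset Z(\mu)$ with $P(O)\subset B^*$.

By Lemma 5.1 and density, $P(O)$ contains a point $b'$ with $(b',a')\in A_{k,l}$ for some $a'$. Since $a'\ge\mu$, we get $b'\in P(Z(a'))$, contrary to (A). □

**COROLLARY 5.3.** *Let $X$ be separable, let $P:X\to Y$ be a submersion, and let $f:X\to\mathbb R$ be Fréchet differentiable. For all $b$ in a residual set, every local minimiser $x_0$ of $f$ on $P^{-1}(b)$ satisfies $f'(x_0)+\nu\circ P'(x_0)=0$ for some continuous linear functional $\nu$ on $Y$.*

**PROOF:** With $G\equiv-1$, the rule (R) says that $f'(x_0)$ is nonnegative, hence zero, on $\ker P'(x_0)$. It therefore factors through the surjection $P'(x_0)$. □

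If $C'$ is a ray generated by $\xi$, then $\operatorname{int}C=\{\xi>0\}$, and Theorem 5.2 applies to $\xi\circ F$. Together with Remark 4.3, this covers every ordering cone $C\neq E$ with nonempty interior.

The exceptional set in Theorem 5.2 can still be large.

**PROPOSITION 5.4.** *Let $Y$ be infinite dimensional and let $\Sigma\subset Y$ be $\sigma$-compact. There are a submersion $P:Y\times\mathbb R^2\to Y$ and a linear real objective such that, for every $b\in\Sigma$, the rule* (R) *fails at a local minimiser of* (CP$_b$), *with $G\equiv-1$.*

**PROOF:** Write $\Sigma=\bigcup_{k\ge1}\Sigma_k$ with $\Sigma_k$ compact. The functionals of Lemma 3.2 tend to zero uniformly on compact sets. So there is a positive $C^\infty$ function $\rho$ on $\mathbb R\setminus\{0\}$ such that $|\varphi_n(b)|\le t^2$ whenever $n>\rho(t)$, $b\in\Sigma_k$ and $k\le1/|t|$. Put $P(y,q,0)=y$ and, for $t\ne0$,
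$$P(y,q,t)=y+3t^2p(s),\qquad s=\omega(y/t^2)+\rho(t)+e^q .$$
Then $(t,P)$ is a submersion. For $t\ne0$ this follows as in Proposition 3.3, and for $t=0$ from $\|P(y,q,t)-y\|\le27t^2$.

Let $b\in\Sigma_k$ and $0<|t|\le1/k$, and choose $n\in[s+1,s+2]$. By (3.1), $\varphi_n(P(y,q,t))>2t^2$, so $P(y,q,t)\neq b$. Hence $(b,0,0)$ is a local minimiser of the objective $t$. The direction $(0,0,-1)$ violates (R). □

If $Y$ is separable, $\Sigma$ can be dense and of full measure for any given Borel probability measure. For local minimisers, "residual" can therefore be replaced neither by "open and dense" nor by "almost all" for a prescribed measure.

**REMARK 5.5.** The residual set must depend on the objective, even for smooth convex objectives. By (4.1), the point $x_b$ minimises $t+(r-r_b)^2$ on $P^{-1}(b)$ and has no multiplier.

**REMARK 5.6.** Surjectivity of the derivative at the minimiser under consideration is not enough in Theorem 5.2. In $\ell_2$, take the unit vector basis in Lemma 3.2 and the map $\kappa$ of Proposition 3.4. Put $P(y,0)=y$ and
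$$P(y,t)=y-t^2\kappa(y/t^2)+3t^2p\big(\omega(y/t^2)+t^{-2}\big),\qquad t\ne0 .$$
This map is differentiable everywhere, and $P'(b,0)$ is the projection on $\ell_2$. For $t\ne0$, the vector $P(y,t)$ has finite support and, by (3.1), a nonzero coordinate of index greater than $t^{-2}$. Hence, for every $b$, the point $(b,0)$ is isolated in $P^{-1}(b)$, and (R) fails there for the objective $t$.

### 6. DUALITY

We return to the data of Theorem 4.2. For a Fréchet differentiable map $H=(F,G,P-b)$, invexity at $x_0$ in the sense of [11, Definition 3.1] means that for every $x$ there is $\eta(x)\in X$ with
$$H(x)-H(x_0)\in H'(x_0)\eta(x)+(C\times K\times\{0\}).$$
In [11, Section 6] the equality constraint is absorbed into the cone $K\times\{0\}$. A continuous linear operator $\ell:\mathbb R\times Y\to\mathbb R^2$ then determines the Lagrangian
$$L_\ell(x)=F(x)+\ell\big(G(x),P(x)-b\big).$$
The values of the Wolfe type duals of [11, Theorems 6.2 and 6.3] are efficient values of these Lagrangians on $X$; see formula (6.2) there.

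**THEOREM 6.1.** *For the data of Theorem 4.2 and every $b\in Y$, the map $(F,G,P-b)$ is invex at every point, and no Lagrangian $L_\ell$ has a local weak minimiser on $X$. Hence the Wolfe type duals have no values, although* (CP$_b$) *has a properly efficient solution.*

**PROOF:** Since $(F,P)'(x_0)$ is surjective, we can choose $\eta(x)$ with
$$(F,P)'(x_0)\eta(x)=(F,P)(x)-(F,P)(x_0).$$
As $G$ is constant, this proves invexity.

At any $x$, take $u\in\ker P'(x)$ with $F(u)=(-1,-1)$. Then $L_\ell'(x)u=(-1,-1)$ for every $\ell$. So both components of $L_\ell(x+su)-L_\ell(x)$ are negative for small $s>0$. □
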